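\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rep}{\operatorname{rep}}
\begin{document}
\title{The Exact Deterministic Distortion of Strategyproof Constrained Distributed Facility Location on a Line with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Distortion of Constrained Distributed Facility Location}
\institute{}
\maketitle

\begin{abstract}
Agents with private locations on the real line are partitioned into groups. Each group nominates $\ell$ candidate locations by a common local rule, and $\ell$ facilities are then built at distinct nominees. An agent pays her distance to the farthest facility. For $\ell=2$, Xu, Liu and Fang, later joined by Voudouris, bounded the distortion of deterministic strategyproof mechanisms under four social objectives and left gaps for three of them. We close these gaps for every $\ell\ge1$ by proving new lower bounds. The optimal distortion is $2+\sqrt5$ for the Max-of-Average cost and for the Average-of-Max cost, and $7$ for the Average-of-Average cost. The previous lower bounds were $(3+\sqrt{17})/2$, $3$ and $3$. Our bounds allow a group to nominate any $\ell$ candidates, consecutive or not, and they hold even if the final selection sees all reports. They follow from a more general theorem. Fix the number of groups and a common group size. Then for every deterministic strategyproof mechanism there is one Quantile mechanism whose distortion is no larger, simultaneously for all objectives that take a $q$-mean within groups and a $p$-mean across groups, $1\le p,q\le\infty$. This determines the optimal distortion for each such objective, number of groups and common group size.

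\keywords{Mechanism design without money \and Facility location \and Strategyproof \and Distributed \and Distortion}
\end{abstract}

\section{Introduction}

A planner who places public facilities usually has to ask people where they are, and people may lie if this brings a facility closer. A mechanism is strategyproof if lying never helps. Since the work of Procaccia and Tennenholtz \cite{PT13}, much research has asked how well such mechanisms can approximate a social objective without payments; Chan et al. \cite{survey} give an overview.

Two further restrictions are common in practice. Decisions are often distributed: districts or departments make nominations on their own, and a central body chooses among the nominees. Decisions are also often constrained, in that only certain candidate locations can host a facility. The quality of a mechanism under these restrictions is measured by its distortion, the worst-case ratio of the objective value of its output to the optimal value.

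Xu, Liu and Fang \cite{XLF25} combined the two restrictions for two heterogeneous facilities on a line. Every agent needs both facilities and pays the distance to the farther one (the max-variant cost). They proposed the Quantile mechanisms, which apply one order statistic within groups and another across groups, and they proved upper and lower bounds under four objectives. An extended version with Voudouris \cite{XLFV26} improved two of these bounds. For three of the four objectives it remained open whether some other deterministic strategyproof mechanism could beat the Quantile mechanisms.

In this paper we show that none can. The same answer holds for any number of facilities and for a two-parameter family of objectives containing the original four.

\subsection{Our Results}

We consider $\ell\ge1$ facilities on the line, with $\ell$ representatives per group; the model of \cite{XLF25,XLFV26} is the case $\ell=2$. As in those papers, mechanisms are deterministic, and groups with identical reports receive identical representatives. For $p,q\in[1,\infty]$, the \emph{$(p,q)$-cost} is the $p$-mean, over the groups, of the $q$-mean of the individual costs in a group. The four objectives of \cite{XLF25} are the cases $p,q\in\{1,\infty\}$.

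Our main result (Theorem~\ref{thm:main}) concerns instances with $k$ groups of $\lambda$ agents each. For every strategyproof distributed mechanism, there is a Quantile mechanism whose distortion on these instances is at most as large for all $(p,q)$-costs at once. The theorem also gives a formula for the optimal distortion. Table~\ref{tab:results} lists the consequences for the four objectives. The upper bounds $7$, $3$ and $2+\sqrt5$ for two facilities are due to \cite{XLF25,XLFV26}. Our contributions to the table are the three missing lower bounds, the exact values for given $k$ and $\lambda$, and the extension to any number of facilities.

\begin{table}\centering
\caption{Optimal distortion of deterministic strategyproof distributed mechanisms. The earlier bounds are for $\ell=2$, and ours are for every $\ell$. The last column assumes $k,\lambda\ge2$. Its first entry is for odd $k$ and $\lambda$; Theorem~\ref{thm:aoa} covers all parities. The function $\gamma$ is defined in \eqref{eq:gamma}.}\label{tab:results}
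\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Earlier bounds} & \multicolumn{2}{c|}{Exact value}\\
\cline{2-5}
Social objective & \cite{XLF25} & \cite{XLFV26} & All instances & Given $k,\lambda$\\
\hline
Average-of-Average & $[3,9]$ & $[3,7]$ & $7$ & $\frac{8k\lambda}{(k+1)(\lambda+1)}-1$\\
Max-of-Max & $3$ & $3$ & $3$ & $3$\\
Max-of-Average & $[\frac72,2+\sqrt5]$ & $[\frac{3+\sqrt{17}}2,2+\sqrt5]$ & $2+\sqrt5$ & $\gamma(\lambda)$\\
Average-of-Max & $[3,2+\sqrt5]$ & $[3,2+\sqrt5]$ & $2+\sqrt5$ & $\gamma(k)$\\
\hline
\end{tabular}
\end{table}

The main theorem has two further consequences. It determines the optimal distortion over all instances for every finite $p$ and $q$ (Theorem~\ref{thm:finite}). It also shows that the objectives conflict: distortion below $5$ for one of Max-of-Average and Average-of-Max forces unbounded distortion for the other, and for Average-of-Average (Theorem~\ref{thm:tradeoff}).

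Lower bounds for one facility do not carry over simply by duplicating the candidates. A divided group can nominate one candidate on each side of a gap, and so tell the second step that it is divided. Also, an agent cares only about her farthest facility, so her report can move the other facilities without affecting her own cost. Our proof therefore makes no use of what the second step knows. It constructs two kinds of groups that together nominate fewer than $\ell$ candidates in a certain interval. Some facility must be built outside that interval, and strategyproofness turns either side into a bad instance.

\subsection{Related work}

The strategyproofness of order statistics under single-peaked preferences is classical \cite{Moulin80}. Strategyproof mechanisms with candidate locations were studied by Feldman et al. \cite{FFG16} and Tang et al. \cite{TWZZ20}. Two lines of work are closest to ours.

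\textbf{Heterogeneous facility location.} Serafino and Ventre \cite{SV16} studied agents who approve one or both of two facilities, and Chen et al. \cite{Chen20} considered such preferences with the max-variant cost. Zhao et al. \cite{Zhao23} and Lotfi and Voudouris \cite{LV24} analyzed this cost with candidate locations. All these models are centralized.

\textbf{Distributed facility location.} Distortion in distributed voting was introduced by Filos-Ratsikas et al. \cite{FMV20}. For one facility with candidate locations and groups of equal size, Filos-Ratsikas and Voudouris \cite{FV21} proved that $7$ is the optimal social-cost distortion of strategyproof mechanisms. They also observed that strategyproof mechanisms behave ordinally on their lower-bound instances. For ordinal single-winner mechanisms on a line, Anshelevich et al. \cite{AFV22} obtained the tight bounds $7$ and $3$ for Average-of-Average and Max-of-Max, and the lower bound $2+\sqrt5$ for the two mixed objectives. Voudouris \cite{V23} matched the latter bound. Thus the constants $7$, $3$ and $2+\sqrt5$ are familiar from the case of one facility. Sun \cite{Sun24} gave further bounds for one facility with candidate locations, and Filos-Ratsikas et al. \cite{FKVZ24} settled the four objectives when the facility can be anywhere on the line. Deligkas et al. \cite{DKV26} studied a different multi-facility model, in which each group nominates the position of one of its agents.

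For the present model, Xu et al. \cite{XLFV26} showed that no Quantile mechanism has Average-of-Average distortion below $7$, while their bound for general mechanisms is $3$. We borrow two ideas from the Max-of-Max and Max-of-Average lower bounds of \cite{XLF25}: moving agents one at a time, and placing two groups so that the good candidates between them are not nominated. In those proofs the representatives of both groups are completely determined. Here they need not be, and we use a pigeonhole argument over many copies of one gadget instead.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$. There is a set $N=[n]$ of agents, and agent $i$ has a private location $x_i\in\mathbb R$. The agents are partitioned into nonempty groups $N_d$, $d\in D=[k]$, of sizes $n_d$. There are $\ell\ge1$ facilities and a multiset $A=\{a_1\le\dots\le a_m\}$ of $m\ge\ell$ candidates. Copies of a point count as different candidates. An instance is a tuple $I=(N,\mathbf x,D,A)$. It is a \emph{$(k,\lambda)$-instance} if it has $k$ groups, each of size $\lambda$. The number $\ell$ is arbitrary but fixed throughout the paper.

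A \emph{solution} $\mathbf w$ places the facilities at $\ell$ distinct candidates. The \emph{individual cost} of an agent at $x$ is
\[
c(x,\mathbf w)=\max_{a\in\mathbf w}|x-a|.
\]
This depends only on which candidates are used, so we apply set notation to solutions.

\smallskip
\noindent\textbf{Distributed Mechanism.} A distributed mechanism $M$ deterministically maps an instance $I$ to a solution $M(I)$ as follows.
\begin{itemize}
\item[$\bullet$] Step 1. Each group is assigned a list of $\ell$ distinct candidates, its \emph{representatives}. The list is a function of $A$ and of the vector of reports in the group, and the same function is used for every group.
\item[$\bullet$] Step 2. Given the lists, $M$ selects $\ell$ distinct candidates, each of which is a representative of some group.
\end{itemize}

\begin{remark}
These requirements correspond to properties (P1)--(P3) of \cite{XLF25}, and the mechanisms in our upper bounds satisfy them. Our lower bounds need less: the function in Step~1 may also depend on $k$, and the selection in Step~2 may depend on the whole instance. The lower bounds use pairwise different candidate points, so they do not depend on how copies in a multiset are treated.
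\end{remark}

\noindent\textbf{Social Objectives.} The $p$-mean of nonnegative numbers $y_1,\dots,y_t$ is $(\frac1t\sum_j y_j^p)^{1/p}$ for $1\le p<\infty$, and $\max_jy_j$ for $p=\infty$. Weighted means are defined in the same way, ignoring entries of weight zero. Fix $p,q\in[1,\infty]$. The cost of group $d$ is the $q$-mean of $(c(x_i,\mathbf w))_{i\in N_d}$. The \emph{$(p,q)$-cost} $\Phi_{p,q}(\mathbf w|I)$ is the $p$-mean of the $k$ group costs. In particular:
\begin{enumerate}
\item[(1)] $\Phi_{1,1}$ is the \emph{Average-of-Average cost};
\item[(2)] $\Phi_{\infty,\infty}$ is the \emph{Max-of-Max cost};
\item[(3)] $\Phi_{\infty,1}$ is the \emph{Max-of-Average cost};
\item[(4)] $\Phi_{1,\infty}$ is the \emph{Average-of-Max cost}.
\end{enumerate}

\noindent\textbf{Strategyproofness.} $M$ is \emph{strategyproof} if $c(x_i,M(I))\le c(x_i,M(I'))$ whenever $I'$ is obtained from $I$ by changing only the location $x_i$ of agent $i$.

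\smallskip
\noindent\textbf{Distortion.} The \emph{distortion} of $M$ for the $(p,q)$-cost is
\[
\dist_{p,q}(M)=\sup_I\frac{\Phi_{p,q}(M(I)|I)}{\min_{\mathbf o}\Phi_{p,q}(\mathbf o|I)},
\]
where $\mathbf o$ ranges over all solutions, $0/0=1$, and $y/0=\infty$ for $y>0$. We write $\dist^{k,\lambda}_{p,q}(M)$ for the supremum over $(k,\lambda)$-instances. The \emph{optimal distortion} on a class of instances is the infimum of the distortion on that class over all strategyproof distributed mechanisms.

\smallskip
\noindent\textbf{Windows.} For $h\in[m-\ell+1]$, the \emph{window} $W_h$ is the solution $\{a_h,\dots,a_{h+\ell-1}\}$. Let $\theta_h=(a_h+a_{h+\ell})/2$ for $h\le m-\ell$, and $\theta_{m-\ell+1}=\infty$. These numbers are nondecreasing in $h$. The \emph{peak} of an agent at $x$ is $\pi(x)=\min\{h:x\le\theta_h\}$.

\begin{lemma}\label{lem:windows}
\begin{enumerate}
\item[(a)] For each solution $\mathbf w$ there is a window $W_h$ such that $c(x,W_h)\le c(x,\mathbf w)$ for all $x$.
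\item[(b)] The cost $c(x,W_h)$ is nonincreasing in $h$ for $h\le\pi(x)$ and nondecreasing in $h$ for $h\ge\pi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c(x,W_h)=\max\{x-a_h,\,a_{h+\ell-1}-x\}$. For (a), let $h$ be the smallest index used by $\mathbf w$. The largest index it uses is at least $h+\ell-1$, and the claim follows.

For (b), let $h\le m-\ell$. If $h\ge\pi(x)$, then $x\le\theta_h$, so $c(x,W_h)\le a_{h+\ell}-x\le c(x,W_{h+1})$. If $h<\pi(x)$, then $x>\theta_h$, so $c(x,W_{h+1})\le x-a_h\le c(x,W_h)$.
\qed
\end{proof}

Let $\alpha,\beta\in(0,1]$. For $\ell=2$, the following is the mechanism of \cite{XLF25}, up to tie-breaking.

\smallskip
\noindent\textbf{$\bm{(\alpha,\beta)}$-Quantile Mechanism}
\begin{itemize}
\item[$\bullet$] Step 1. Let $h_d$ be the $\lceil\alpha n_d\rceil$-th smallest peak in group $d$. The representatives of $d$ are the candidates in $W_{h_d}$.
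\item[$\bullet$] Step 2. Output $W_h$, where $h$ is the $\lceil\beta k\rceil$-th smallest of $h_1,\dots,h_k$.
\end{itemize}

\begin{theorem}\label{thm:sp}
The $(\alpha,\beta)$-Quantile mechanism is strategyproof for every $\ell$.
\end{theorem}

\begin{proof}
The output index is at most $g$ exactly when at least $\lceil\beta k\rceil$ groups $d$ contain at least $\lceil\alpha n_d\rceil$ agents with reported peak at most $g$. Let $h$ be the output index when agent $i$ is truthful. If $\pi(x_i)<h$, the condition fails for $g=h-1$ although $i$ is counted, so every report of $i$ gives an index at least $h$. If $\pi(x_i)>h$, the condition holds for $g=h$ although $i$ is not counted, so every report gives an index at most $h$. If $\pi(x_i)=h$, she already has a best window. By Lemma~\ref{lem:windows}(b), she gains in none of these cases.
\qed
\end{proof}

\noindent\textbf{Notations.} Let $\mu_p^\alpha(y,u)$ be the $p$-mean of $y$ and $u$ with weights $\alpha$ and $1-\alpha$. Thus $\mu_p^1(y,u)=y$, and $\mu^\alpha_\infty(y,u)=\max\{y,u\}$ for $0<\alpha<1$. For given $p,q$ and $\alpha,\beta\in(0,1]$, put
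\[
F_{\alpha,\beta}(y,u,v)=\mu_p^\beta\big(\mu_q^\alpha(y,u),\,v\big).
\]
This is the $(p,q)$-cost in the following situation. In a $\beta$-fraction of the groups, an $\alpha$-fraction of the agents pay $y$ and the rest pay $u$. In the other groups, everyone pays $v$. The function is continuous, nondecreasing and positively homogeneous in $(y,u,v)$. Define
\begin{equation}\label{eq:rho}
\rho_{p,q}(\alpha,\beta)=\sup_{u,v\ge0}\frac{F_{\alpha,\beta}(1,u+2,v+2)}{F_{\alpha,\beta}(1,u,v)}.
\end{equation}
By Minkowski's inequality, the numerator exceeds the denominator by at most $2$. The denominator is at least $F_{\alpha,\beta}(1,0,0)=\alpha^{1/q}\beta^{1/p}$, where $1/\infty=0$. Hence
\begin{equation}\label{eq:crude}
\rho_{p,q}(\alpha,\beta)\le1+\frac{2}{\alpha^{1/q}\beta^{1/p}}.
\end{equation}
Finally, when $k$ and $\lambda$ are given, for $r\in[\lambda]$ and $s\in[k]$ let
\[
Q_{p,q}(r,s)=\max\left\{\rho_{p,q}\Big(\frac r\lambda,\frac sk\Big),\ \rho_{p,q}\Big(\frac{\lambda-r+1}\lambda,\frac{k-s+1}k\Big)\right\}.
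\]

\section{The $(p,q)$-cost}

This section treats all the objectives together. We first bound the distortion of the Quantile mechanisms and then prove the matching lower bound for all strategyproof distributed mechanisms.

\subsection{Upper bound}

\begin{lemma}\label{lem:block}
Let $\mathbf w,\mathbf o$ be solutions for an instance $I$, and let $\alpha,\beta\in(0,1]$. Suppose that at least $\beta k$ groups $d$ each contain at least $\alpha n_d$ agents $i$ with $c(x_i,\mathbf w)\le c(x_i,\mathbf o)$. Then $\Phi_{p,q}(\mathbf w|I)\le\rho_{p,q}(\alpha,\beta)\,\Phi_{p,q}(\mathbf o|I)$.
\end{lemma}

\begin{proof}
Write $F=F_{\alpha,\beta}$ and $\rho=\rho_{p,q}(\alpha,\beta)\ge1$. If all candidates in $\mathbf w\cup\mathbf o$ are at one point, the two solutions have equal cost. Otherwise, rescale so that the leftmost and rightmost of these candidates are at distance $2$. For every $x$ we then have
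\begin{equation}\label{eq:triangle}
c(x,\mathbf w)\le c(x,\mathbf o)+2
\qquad\text{and}\qquad
\max\{c(x,\mathbf w),c(x,\mathbf o)\}\ge1.
\end{equation}

Give each group weight $1/k$, and give each agent of group $d$ weight $1/n_d$ within her group. Splitting a group or an agent into two copies that share its weight changes no mean. So we may choose a set $B$ of groups of total weight exactly $\beta$, and in each $d\in B$ a set $B_d$ of total weight exactly $\alpha$ consisting of agents with $c(x_i,\mathbf w)\le c(x_i,\mathbf o)$.

For $d\in B$, let $y_d$ and $u_d$ be the $q$-means of the costs under $\mathbf o$ over $B_d$ and over the rest of the group, with normalized weights. Set $u_d=0$ if $\alpha=1$. By \eqref{eq:triangle}, $y_d\ge1$. The cost of group $d$ under $\mathbf o$ is $\mu_q^\alpha(y_d,u_d)$. By \eqref{eq:triangle} and Minkowski's inequality, its cost under $\mathbf w$ is at most $\mu_q^\alpha(y_d,u_d+2)$. Likewise, if a group $e\notin B$ has cost $v_e$ under $\mathbf o$, it has cost at most $v_e+2$ under $\mathbf w$. If $\beta=1$, we use one dummy index $e$ with $v_e=0$, which $F$ ignores.

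For each $d\in B$ and $e\notin B$, homogeneity and $y_d\ge1$ give
\begin{equation}\label{eq:pair}
\begin{aligned}
F(y_d,u_d+2,v_e+2)&\le y_d\,F\Big(1,\frac{u_d}{y_d}+2,\frac{v_e}{y_d}+2\Big)\\
&\le\rho\,y_d\,F\Big(1,\frac{u_d}{y_d},\frac{v_e}{y_d}\Big)=\rho\,F(y_d,u_d,v_e).
\end{aligned}
\end{equation}
Draw $d\in B$ and $e\notin B$ independently, in proportion to their weights. For finite $p$,
\[
\mathbb E\big[F(y_d,u_d,v_e)^p\big]=\beta\,\mathbb E\big[\mu_q^\alpha(y_d,u_d)^p\big]+(1-\beta)\,\mathbb E\big[v_e^p\big]=\Phi_{p,q}(\mathbf o|I)^p.
\]
In the same way, $\mathbb E[F(y_d,u_d+2,v_e+2)^p]\ge\Phi_{p,q}(\mathbf w|I)^p$. So \eqref{eq:pair} proves the claim. For $p=\infty$, take the maximum over $(d,e)$ in \eqref{eq:pair} instead.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $I$ be an instance, and let $\alpha,\beta,\alpha',\beta'\in(0,1]$ satisfy
\begin{equation}\label{eq:admissible}
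\alpha'n_d\le n_d-\lceil\alpha n_d\rceil+1\ \text{ for all }d\in D,\qquad \beta'k\le k-\lceil\beta k\rceil+1.
\end{equation}
Then the $(p,q)$-cost of the $(\alpha,\beta)$-Quantile mechanism on $I$ is at most
\[
\max\{\rho_{p,q}(\alpha,\beta),\rho_{p,q}(\alpha',\beta')\}
\]
times the optimum. In particular, for $r\in[\lambda]$ and $s\in[k]$, the $(\frac r\lambda,\frac sk)$-Quantile mechanism has distortion at most $Q_{p,q}(r,s)$ on $(k,\lambda)$-instances.
\end{theorem}

\begin{proof}
Let $W_h$ be the output. By Lemma~\ref{lem:windows}(a), some window $W_g$ is optimal.

\noindent\textbf{Case 1:} $g\ge h$. At least $\lceil\beta k\rceil$ groups have $h_d\le h$, and each of them has at least $\lceil\alpha n_d\rceil$ agents with peak at most $h$. By Lemma~\ref{lem:windows}(b), these agents weakly prefer $W_h$ to $W_g$. Apply Lemma~\ref{lem:block} with $(\alpha,\beta)$.

\noindent\textbf{Case 2:} $g<h$. At least $k-\lceil\beta k\rceil+1$ groups have $h_d\ge h$, and each of them has at least $n_d-\lceil\alpha n_d\rceil+1$ agents with peak at least $h$. These agents weakly prefer $W_h$ to $W_g$. Apply Lemma~\ref{lem:block} with $(\alpha',\beta')$.
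\qed
\end{proof}

The choices $\alpha'=1/n$ and $\beta'=1/k$ always satisfy \eqref{eq:admissible}. So do $\alpha'=1-\alpha$ when $\alpha<1$, and $\beta'=1-\beta$ when $\beta<1$.

\subsection{Lower bound}

Call a set $Y\subseteq A$ \emph{remote} from a point $x$ if every candidate in $Y$ is strictly farther from $x$ than every candidate in $A\setminus Y$. The next lemma is our only use of strategyproofness.

\begin{lemma}\label{lem:remote}
Let $M$ be strategyproof, and let $Y$ be remote from the location $x_i$ of agent $i$ in $I$. Let $I'$ be obtained from $I$ by moving $i$ to any point. If $M(I)$ meets $Y$, then $M(I')$ meets $Y$.
\end{lemma}

\begin{proof}
Otherwise all facilities of $M(I')$ are in $A\setminus Y$, while some facility of $M(I)$ is in $Y$. Then $c(x_i,M(I'))<c(x_i,M(I))$, contradicting strategyproofness.
\qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\ell,k,\lambda\ge1$. For every deterministic strategyproof distributed mechanism $M$, there are $r\in[\lambda]$ and $s\in[k]$ such that
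\[
\dist^{k,\lambda}_{p,q}(M)\ge Q_{p,q}(r,s)\qquad\text{for all }p,q\in[1,\infty].
\]
Consequently, on $(k,\lambda)$-instances, the distortion of the $(\frac r\lambda,\frac sk)$-Quantile mechanism is at most that of $M$ for every $(p,q)$-cost, and the optimal distortion is
\[
\min_{r\in[\lambda],\,s\in[k]}Q_{p,q}(r,s).
\]
\end{theorem}

\begin{proof}
The consequences follow from the first statement and Theorems~\ref{thm:sp} and~\ref{thm:upper}, so we prove the first statement. All instances below are $(k,\lambda)$-instances. On them,
\[
\frac{1}{k\lambda}\Phi_{\infty,\infty}\le\Phi_{p,q}\le\Phi_{\infty,\infty}.
\]
If $C=\dist^{k,\lambda}_{\infty,\infty}(M)$ is infinite, then the distortion is infinite for all $p,q$, and any pair $(r,s)$ will do. So assume $C<\infty$. Fix $0<\varepsilon<\min\{\frac1{10},\frac2C\}$ and let $K=1/\varepsilon$.

\smallskip
\noindent\textbf{The candidates.} Call the points $K,2K,\dots,(\lambda+1)K$ \emph{centers}. For each center $z$, let $A_z^+$ consist of $\ell$ different points of $[z+1,z+1+\varepsilon]$, and let $A_z^-$ be its reflection in $z$. Let $A$ be the union of all these sets. We need two facts.
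\begin{itemize}
\item[(R1)] $A\setminus A_z^+$ is remote from $z+\varepsilon$, and $A\setminus A_z^-$ is remote from $z-\varepsilon$.
\item[(R2)] For centers $z\ne z'$, the set $\{a\in A:|a-z'|>|z-z'|\}$ is remote from both $z'-\varepsilon$ and $z'+\varepsilon$.
\end{itemize}
For (R1), the candidates in $A_z^+$ are within distance $1$ of $z+\varepsilon$, and all others are at distance at least $1+\varepsilon$. The second half is symmetric. For (R2), every candidate is at distance at least $1$ from every integer multiple of $K$, and in particular from $z$ and $2z'-z$. Its distance from $z'$ is therefore at least $|z-z'|+1$ or at most $|z-z'|-1$. Since $\varepsilon<1$, (R2) follows.

\smallskip
\noindent\textbf{The groups $S$ and $T$.} For a center $z$ and $0\le t\le\lambda$, let $G_z(t)$ be the group whose first $t$ agents are at $z-\varepsilon$ and whose other $\lambda-t$ agents are at $z+\varepsilon$. Write $\rep(G)$ for the set of representatives of a group $G$. On $k$ copies of $G$ only $\ell$ candidates are available in Step~2, so $M$ outputs $\rep(G)$.

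We claim that $\rep(G_z(0))=A_z^+$. If not, the output on $k$ copies of $G_z(0)$ meets $A\setminus A_z^+$. Move the agents one at a time from $z+\varepsilon$ to $z+1$. By (R1) and Lemma~\ref{lem:remote}, the final output still meets $A\setminus A_z^+$, so its Max-of-Max cost is at least $2$. The solution $A_z^+$ costs at most $\varepsilon$. This contradicts $2/\varepsilon>C$ and proves the claim. Symmetrically, $\rep(G_z(\lambda))=A_z^-$.

Let $r(z)$ be the least $t$ such that $\rep(G_z(t))$ contains a candidate to the left of $z$. By the claim, $r(z)$ exists and belongs to $[\lambda]$. There are $\lambda+1$ centers, so two of them, $z<z'$, have the same value $r=r(z)=r(z')$. Put
\[
S=G_z(r),\qquad T=G_{z'}(r-1).
\]
At least one representative of $S$ is to the left of $z$, and all representatives of $T$ are to the right of $z'$. Hence
\begin{equation}\label{eq:shortage}
\big|(\rep(S)\cup\rep(T))\cap[z,z']\big|\le\ell-1.
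\end{equation}

\smallskip
\noindent\textbf{Instances $J_0,\dots,J_k$.} In $J_t$, the first $t$ groups are copies of $S$ and the other $k-t$ groups are copies of $T$. By \eqref{eq:shortage}, each $M(J_t)$ has a facility to the left of $z$ or a facility to the right of $z'$. The solution $M(J_0)=\rep(T)$ has no facility to the left of $z$, while $M(J_k)=\rep(S)$ has one. Let $s\in[k]$ be the least index for which there is one. Then
\begin{itemize}
\item[$\bullet$] $M(J_s)$ has a facility to the left of $z$;
\item[$\bullet$] $M(J_{s-1})$ has a facility to the right of $z'$.
\end{itemize}
Now let $u,v\in[0,K/2-3]$ be arbitrary. We derive one bad instance from $J_s$ and another from $J_{s-1}$.

\smallskip
\noindent\textbf{Instance $I_1$.} Start from $J_s$. The output meets $Y=\{a\in A:|a-z'|>z'-z\}$. Move all agents of the $k-s$ copies of $T$, one at a time, to $z+1+v$. Each of them starts at $z'\pm\varepsilon$, so by (R2) and Lemma~\ref{lem:remote} the output continues to meet $Y$. Since $Y\cap A_z^+=\emptyset$, the output now meets $A\setminus A_z^+$. Next, in the copies of $S$, move the agents at $z+\varepsilon$, one at a time, to $z+1+u$. By (R1) and Lemma~\ref{lem:remote}, the output continues to meet $A\setminus A_z^+$. The resulting instance $I_1$ has
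\begin{itemize}
\item[$\bullet$] $s$ groups with $r$ agents at $z-\varepsilon$ and $\lambda-r$ agents at $z+1+u$;
\item[$\bullet$] $k-s$ groups with all agents at $z+1+v$.
\end{itemize}
A candidate outside $A_z^+$ has position at most $z-1$ or at least $z+K-1-\varepsilon$. Since $u,v\le K/2-3$, the three kinds of agents pay at least $1-\varepsilon$, $u+2$ and $v+2$ under $M(I_1)$. Under the solution $A_z^+$ they pay at most $1+2\varepsilon$, $u+\varepsilon$ and $v+\varepsilon$. Therefore, for all $p,q$,
\begin{equation}\label{eq:lower}
\dist^{k,\lambda}_{p,q}(M)\ge\frac{F_{\alpha,\beta}(1-\varepsilon,u+2,v+2)}{F_{\alpha,\beta}(1+2\varepsilon,u+\varepsilon,v+\varepsilon)}
\end{equation}
holds with $(\alpha,\beta)=(\frac r\lambda,\frac sk)$.

\smallskip
\noindent\textbf{Instance $I_2$.} Start from $J_{s-1}$. The output meets $Y'=\{a\in A:|a-z|>z'-z\}$, which is remote from $z\pm\varepsilon$ by (R2). Move all agents of the $s-1$ copies of $S$, one at a time, to $z'-1-v$. By Lemma~\ref{lem:remote}, the output still meets $Y'$, and hence meets $A\setminus A_{z'}^-$. Next, in the copies of $T$, move the agents at $z'-\varepsilon$, one at a time, to $z'-1-u$. By (R1) and Lemma~\ref{lem:remote}, the output still meets $A\setminus A_{z'}^-$. The resulting instance $I_2$ has
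\begin{itemize}
\item[$\bullet$] $k-s+1$ groups with $\lambda-r+1$ agents at $z'+\varepsilon$ and $r-1$ agents at $z'-1-u$;
\item[$\bullet$] $s-1$ groups with all agents at $z'-1-v$.
\end{itemize}
Comparing $M(I_2)$ with $A_{z'}^-$ gives the same bounds on individual costs as before, by reflection. So \eqref{eq:lower} also holds with $(\alpha,\beta)=(\frac{\lambda-r+1}\lambda,\frac{k-s+1}k)$.

\smallskip
\noindent\textbf{The limit.} The pair $(r,s)$ may depend on $\varepsilon$, but it was chosen independently of $p,q,u,v$. It has finitely many possible values, so one pair occurs along a sequence $\varepsilon\to0$. Fix this pair. Any given $u,v\ge0$ are at most $K/2-3$ far enough along the sequence. Passing to the limit in the two versions of \eqref{eq:lower}, and then taking the supremum over $u,v$ in each, gives $\dist^{k,\lambda}_{p,q}(M)\ge Q_{p,q}(r,s)$ for all $p,q$.
\qed
\end{proof}

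We now allow any number of groups, of possibly different sizes.

\begin{theorem}\label{thm:finite}
For $1\le p,q<\infty$, the optimal distortion over all instances is
\[
\min_{\alpha,\beta\in(0,1)}\max\{\rho_{p,q}(\alpha,\beta),\ \rho_{p,q}(1-\alpha,1-\beta)\},
\]
and a Quantile mechanism attains it.
\end{theorem}

\begin{proof}
Let $H(\alpha,\beta)$ be the maximum in the statement. For finite $p,q$, the function $\rho_{p,q}$ is a supremum of functions continuous in $(\alpha,\beta)$, so it is lower semicontinuous. Taking $u=v=0$ in \eqref{eq:rho} gives
\begin{equation}\label{eq:blowup}
\rho_{p,q}(\alpha,\beta)\ge\alpha^{-1/q}\beta^{-1/p}.
\end{equation}
Thus $H$ is lower semicontinuous and tends to infinity at the boundary of $(0,1)^2$, so it has a minimum. By Theorem~\ref{thm:upper}, the $(\alpha,\beta)$-Quantile mechanism has distortion at most $H(\alpha,\beta)$.

Conversely, let $M$ be strategyproof with finite distortion. Let $(r_t,s_t)$ be the pair given by Theorem~\ref{thm:main} for $k=\lambda=t$. Along a subsequence, $(\frac{r_t}t,\frac{s_t}t)$ converges to some $(\alpha,\beta)\in[0,1]^2$, and then $(\frac{t-r_t+1}t,\frac{t-s_t+1}t)$ converges to $(1-\alpha,1-\beta)$. By \eqref{eq:blowup} and the finiteness of the distortion, $\alpha,\beta\in(0,1)$. Lower semicontinuity now gives $\dist_{p,q}(M)\ge H(\alpha,\beta)$.
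\qed
\end{proof}

\section{Average-of-Average cost}

For $p=q=1$, we have $F_{\alpha,\beta}(1,u+2,v+2)=F_{\alpha,\beta}(1,u,v)+2(1-\alpha\beta)$. The ratio in \eqref{eq:rho} is therefore largest at $u=v=0$, and
\begin{equation}\label{eq:aoa}
\rho_{1,1}(\alpha,\beta)=\frac2{\alpha\beta}-1.
\end{equation}

\begin{theorem}\label{thm:aoa}
For the Average-of-Average cost, the optimal distortion on $(k,\lambda)$-instances is
\[
\frac{2k\lambda}{\max_{r\in[\lambda],s\in[k]}\min\{rs,\,(\lambda-r+1)(k-s+1)\}}-1.
\]
This is at least $\frac{8k\lambda}{(k+1)(\lambda+1)}-1$, with equality if $k$ and $\lambda$ are odd. The optimal distortion over all instances is $7$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, the $(\frac12,\frac12)$-Quantile mechanism has distortion at most $\rho_{1,1}(\frac12,\frac12)=7$ over all instances.

The displayed formula follows from Theorem~\ref{thm:main} and \eqref{eq:aoa}. The two numbers in the minimum have product
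\[
r(\lambda-r+1)\cdot s(k-s+1)\le\Big(\frac{\lambda+1}2\Big)^2\Big(\frac{k+1}2\Big)^2.
\]
So the smaller one is at most $(\lambda+1)(k+1)/4$. For odd $k$ and $\lambda$, equality holds at $r=\frac{\lambda+1}2$ and $s=\frac{k+1}2$. The resulting lower bound tends to $7$ as $k,\lambda\to\infty$.
\qed
\end{proof}

\section{Max-of-Max cost}

The value $3$ is known for two facilities \cite{XLF25}. The main theorem recovers it for every $\ell$ and for all instance sizes with at least two agents.

\begin{theorem}\label{thm:mom}
For the Max-of-Max cost, the optimal distortion is $3$, both over all instances and on $(k,\lambda)$-instances with $k\lambda\ge2$. Every Quantile mechanism attains it.
\end{theorem}

\begin{proof}
By \eqref{eq:crude}, $\rho_{\infty,\infty}\le3$, so Theorem~\ref{thm:upper} gives the upper bound. Taking $u=v=1$ shows that $\rho_{\infty,\infty}(\alpha,\beta)=3$ unless $\alpha=\beta=1$. If $k\lambda\ge2$, the two pairs of fractions in the definition of $Q_{\infty,\infty}(r,s)$ cannot both be $(1,1)$. Hence $Q_{\infty,\infty}(r,s)=3$ for all $r,s$, and Theorem~\ref{thm:main} gives the lower bound.
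\qed
\end{proof}

\section{Max-of-Average cost}

For $p=\infty$ and $q=1$,
\begin{equation}\label{eq:moa}
\rho_{\infty,1}(\alpha,1)=\frac2\alpha-1,\qquad
\rho_{\infty,1}(\alpha,\beta)=\frac2\alpha+1\quad\text{for }\beta<1.
\end{equation}
Indeed, for $\beta=1$ the ratio in \eqref{eq:rho} is $1+\frac{2(1-\alpha)}{\alpha+(1-\alpha)u}$, which is largest at $u=0$. For $\beta<1$, the bound \eqref{eq:crude} is attained at $u=0$ and $v=\alpha$.

For a positive integer $t$, define
\begin{equation}\label{eq:gamma}
\gamma(t)=\min_{r\in[t]}\max\left\{\frac{2t}r-1,\ \frac{2t}{t-r+1}+1\right\}.
\end{equation}
For example, $\gamma(2)=3$, $\gamma(3)=4$ and $\gamma(4)=\frac{11}3$. Let $\varphi=\frac{3-\sqrt5}2$ be the quantile used in \cite{XLF25}. It satisfies $\frac2\varphi-1=\frac2{1-\varphi}+1=2+\sqrt5$.

\begin{lemma}\label{lem:gamma}
We have $\gamma(t)\le2+\sqrt5$ for all $t$, and $\gamma(t)\to2+\sqrt5$ as $t\to\infty$.
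\end{lemma}

\begin{proof}
For $r=\lceil\varphi t\rceil$, both terms in \eqref{eq:gamma} are at most $2+\sqrt5$. For the limit, consider any $r\in[t]$. If $r\le\varphi t$, the first term is at least $2+\sqrt5$. If $r>\varphi t$, the second term is at least $\frac{2t}{(1-\varphi)t+1}+1$, which tends to $2+\sqrt5$.
\qed
\end{proof}

\begin{theorem}\label{thm:moa}
For the Max-of-Average cost, the optimal distortion on $(k,\lambda)$-instances with $k\ge2$ is $\gamma(\lambda)$. The optimal distortion over all instances is $2+\sqrt5$, and two groups suffice for the lower bound.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the $(\varphi,1)$-Quantile mechanism with $\alpha'=1-\varphi$ and $\beta'=1/k$. By \eqref{eq:moa}, its distortion over all instances is at most $2+\sqrt5$.

Now fix $k\ge2$ and $\lambda$. By \eqref{eq:moa},
\[
Q_{\infty,1}(r,k)=Q_{\infty,1}(\lambda-r+1,1)=\max\left\{\frac{2\lambda}r-1,\ \frac{2\lambda}{\lambda-r+1}+1\right\},
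\]
whereas for $1<s<k$,
\begin{equation}\label{eq:moa-interior}
Q_{\infty,1}(r,s)=\frac{2\lambda}{\min\{r,\lambda-r+1\}}+1\ge Q_{\infty,1}(r,k).
\end{equation}
So the minimum of $Q_{\infty,1}$ is $\gamma(\lambda)$, and this is the optimal distortion by Theorem~\ref{thm:main}. Taking $k=2$ and $\lambda\to\infty$, Lemma~\ref{lem:gamma} gives the lower bound $2+\sqrt5$.
\qed
\end{proof}

\section{Average-of-Max cost}

For $p=1$ and $q=\infty$, the two levels exchange roles:
\begin{equation}\label{eq:aom}
\rho_{1,\infty}(1,\beta)=\frac2\beta-1,\qquad
\rho_{1,\infty}(\alpha,\beta)=\frac2\beta+1\quad\text{for }\alpha<1.
\end{equation}
For $\alpha=1$ the ratio in \eqref{eq:rho} is $1+\frac{2(1-\beta)}{\beta+(1-\beta)v}$, which is largest at $v=0$. For $\alpha<1$, the bound \eqref{eq:crude} is attained at $u=1$ and $v=0$.

\begin{theorem}\label{thm:aom}
For the Average-of-Max cost, the optimal distortion on $(k,\lambda)$-instances with $\lambda\ge2$ is $\gamma(k)$. The optimal distortion over all instances is $2+\sqrt5$, and groups of two agents suffice for the lower bound.
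\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the $(1,\varphi)$-Quantile mechanism with $\alpha'=1/n$ and $\beta'=1-\varphi$. By \eqref{eq:aom}, its distortion over all instances is at most $2+\sqrt5$.

Now fix $k$ and $\lambda\ge2$. By \eqref{eq:aom},
\[
Q_{1,\infty}(\lambda,s)=Q_{1,\infty}(1,k-s+1)=\max\left\{\frac{2k}s-1,\ \frac{2k}{k-s+1}+1\right\},
\]
whereas for $1<r<\lambda$,
\begin{equation}\label{eq:aom-interior}
Q_{1,\infty}(r,s)=\frac{2k}{\min\{s,k-s+1\}}+1\ge Q_{1,\infty}(\lambda,s).
\end{equation}
So the optimal distortion is $\gamma(k)$ by Theorem~\ref{thm:main}. Taking $\lambda=2$ and $k\to\infty$, Lemma~\ref{lem:gamma} gives the lower bound $2+\sqrt5$.
\qed
\end{proof}

\section{Several objectives at once}

The pair $(r,s)$ in Theorem~\ref{thm:main} does not depend on the objective. A guarantee for one objective therefore limits what the same mechanism can achieve for the others. In this section, distortion is taken over all instances.

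\begin{theorem}\label{thm:tradeoff}
Let $M$ be a deterministic strategyproof distributed mechanism.
\begin{enumerate}
\item[(a)] If its Max-of-Average distortion is less than $5$, then its Average-of-Max and Average-of-Average distortions are infinite.
\item[(b)] If its Average-of-Max distortion is less than $5$, then its Max-of-Average and Average-of-Average distortions are infinite.
\end{enumerate}
Among such mechanisms with finite Average-of-Average distortion, the $(\frac12,\frac12)$-Quantile mechanism is optimal for all four objectives. Its distortion is $7$ for Average-of-Average, $3$ for Max-of-Max, and $5$ for each of the other two.
\end{theorem}

\begin{proof}
For (a), choose $\lambda$ with $\dist_{\infty,1}(M)<\frac{4\lambda}{\lambda+1}+1$. Let $k$ be arbitrary, and let $(r,s)$ be given by Theorem~\ref{thm:main}. If $1<s<k$, then \eqref{eq:moa-interior} gives $Q_{\infty,1}(r,s)\ge\frac{4\lambda}{\lambda+1}+1$, a contradiction. So $s\in\{1,k\}$, and one of $\frac sk$ and $\frac{k-s+1}k$ equals $\frac1k$. By \eqref{eq:aoa} and \eqref{eq:aom}, both $Q_{1,1}(r,s)$ and $Q_{1,\infty}(r,s)$ are at least $2k-1$. As $k$ is arbitrary, (a) follows.

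For (b), choose $k$ with $\dist_{1,\infty}(M)<\frac{4k}{k+1}+1$, and let $\lambda$ be arbitrary. Now \eqref{eq:aom-interior} forces $r\in\{1,\lambda\}$. By \eqref{eq:aoa} and \eqref{eq:moa}, both $Q_{1,1}(r,s)$ and $Q_{\infty,1}(r,s)$ are at least $2\lambda-1$, which proves (b).

Finally, by Theorem~\ref{thm:upper}, the $(\frac12,\frac12)$-Quantile mechanism has distortion at most $\rho_{p,q}(\frac12,\frac12)$. For the four objectives this equals $7$, $3$, $5$ and $5$. The matching lower bounds are Theorems~\ref{thm:aoa} and~\ref{thm:mom} and parts (a) and (b).
\qed
\end{proof}

\section{Conclusions and Future Work}

We determined the optimal distortion of deterministic strategyproof distributed mechanisms on the line with candidate locations and max-variant cost, for the four objectives of \cite{XLF25} and any number of facilities. For a given number of groups of a given common size, Quantile mechanisms are optimal for every $(p,q)$-cost. Neither nonconsecutive representatives nor extra information in the second step improves the worst case.

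Several questions lie outside our proof. It uses determinism, and it uses the requirement that identical groups receive identical representatives, so it says nothing about randomized mechanisms or about rules that depend on the identity of a group. It also uses $2\ell(\lambda+1)$ candidates, and the optimal distortion may be smaller when few candidates are available. Finally, the remote sets of Lemma~\ref{lem:remote} are specific to the max-variant cost. It would be interesting to know whether a similar theorem holds for the sum of distances, or when agents approve only some of the facilities.

\end{document}
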